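\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\ug}{\underline{g}}
\newcommand{\ua}{\underline{a}}

\begin{document}
\title{The Label Complexity of Adapting Nonnegative\\ Diffusions over Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion-based classifiers score nodes by mixing the landing probabilities of random walks, and adaptive versions learn the mixing coefficients of each class from labels. Since every step adds a coefficient, long walks appear to require many labels. This work shows that they do not, provided that the graph is undirected and the coefficients are nonnegative. Let $m$ labeled nodes be drawn independently of the seeds, with probabilities at most $\kappa$ times the stationary ones. The benchmark is the best choice of class-specific diffusions of any length, credited with a node when the true class wins by a factor $e^{\gamma}$ after a floor $\tau$ is added to all normalized scores. For two classes and small $\gamma$ and $\tau$, the minimax excess error is $\min\{1,\log(1/\tau)\sqrt{\kappa/(\gamma m)}\}$ up to logarithmic factors. Neither this rate nor those factors depend on the size of the graph, its spectral gap, or the length of the walks. The margin can be removed if the seed weights are randomly perturbed. For a fixed floor, perturbation size, $\kappa$, and number of classes, $m$ labels in total then suffice to come within $\tilde{\mathcal O}(m^{-1/10})$ of the best diffusions seeded with all of them. The main tool is a new variation inequality for reversible Markov chains. The guarantees are statistical: the final empirical minimization is not shown to take polynomial time.
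\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} common way to classify the nodes of a network from a few known labels is to start random walks at the labeled nodes of each class, and to give every other node the class that reaches it most strongly. Personalized PageRank (PPR) and the heat kernel (HK) work in this way, and differ only in the weights given to walks of different lengths \cite{baeza,chung}. Good weights have been derived for stochastic block models \cite{kloumann,li}. For networks that follow no known model, Berberidis, Nikolakopoulos, and Giannakis proposed to learn one probability vector of weights per class, and found that this often improves on fixed diffusions \cite{adadif}.

Their proposal raises a basic question: \emph{how many labels does it take to classify as well as the best diffusion?} Walks of $K$ steps have $K$ coefficients per class, and $K$ is kept small in \cite{adadif} partly to avoid overfitting. The analysis there bounds the useful length in terms of the spectral gap, but gives no accuracy guarantee. General learning theory does not settle the question either. Counting parameters gives a bound that grows with $K$. The usual margin bounds assume bounded features and an additive margin, whereas landing probabilities range over many orders of magnitude, and predictions depend only on their ratios.

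The present work answers the question for nonnegative diffusions on undirected graphs, with no model for the graph or for the labels. Nodes are assumed to be sampled with probabilities at most $\kappa$ times the stationary ones. There are three results.
\begin{enumerate}
\item For any given seeds, $m$ further labels suffice to come within $\tilde{\mathcal O}(|\Y|\log(1/\tau)\sqrt{\kappa/(\gamma m)})$ of the best diffusions of any length, evaluated with multiplicative margin $e^\gamma$ and score floor $\tau$. Here $\Y$ is the set of classes. The learner makes one pass over each walk, and the number of vectors it stores is bounded independently of $K$ and of the graph.
\item For two classes and small $\gamma$ and $\tau$, this rate is optimal in $m$, $\gamma$, $\tau$, and $\kappa$ simultaneously, up to logarithmic factors, even on simple regular graphs. For constant $\kappa$, the role of the number of parameters is thus played by $\log^2(1/\tau)/\gamma$.
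\item When the seeds carry random weights, no margin is needed, and a single sample can supply both the seeds and the coefficients. Apart from nodes with scores below the floor, the benchmark is then the ordinary misclassification rate of the best coefficients.
\end{enumerate}

Section \ref{sec:problem} describes the model. Section \ref{sec:main} states the upper and lower bounds and the tools behind them, and Section \ref{sec:nomargin} removes the margin. Section \ref{sec:prior} relates the results to earlier work, and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

\noindent\textbf{Notation.} Bold letters denote vectors and matrices, and $\mathbf e_i$ is the $i$th coordinate vector. For a function $g$ on the nodes, $\E_\pi g:=\sum_i\pi_ig(i)$, and $\pi\{\cdot\}$ is the corresponding probability. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change between occurrences. The symbol $\tilde{\mathcal O}$ hides fixed powers of logarithms of the quantities in the bound, and never hides a dependence on $N$ or $K$.

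\section{Problem Statement and Modeling}\label{sec:problem}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph on $N$ nodes with a symmetric nonnegative weight matrix $\mathbf W$ and positive degrees $d_i$. Write $\mathbf D:=\mathrm{diag}(d_1,\dots,d_N)$, $\mathbf H:=\mathbf W\mathbf D^{-1}$, and $\pi_i:=d_i/\sum_jd_j$. Each class $c\in\Y$, where $|\Y|\ge2$, has a seed vector $\mathbf v_c\ge\mathbf0$ with $\mathbf1^{\mathsf T}\mathbf v_c\le1$. The usual choice is the uniform distribution on known members of the class. As in \cite{adadif}, the diffusion of class $c$ is
\begin{equation}
\mathbf f_c(\bt_c):=\sum_{k=1}^K\theta_{c,k}\mathbf H^k\mathbf v_c,\qquad\bt_c\in\mathcal S^K,
\end{equation}
where $\mathcal S^K$ is the probability simplex, and $K=\infty$ is allowed. PPR and HK, with their step-zero terms removed, have geometric and Poisson coefficients. Given $\bT:=(\bt_c)_{c\in\Y}$, node $i$ receives the class with the largest \emph{score}
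\[
s_c(i):=[\mathbf f_c(\bt_c)]_i/\pi_i .
\]
Dividing by $\pi_i$ changes no prediction, and fixes the scale so that $\E_\pi s_c\le1$.

Labeled nodes $(i,y)$ are drawn from an unknown law $\mathcal D$ on $\mathcal V\times\Y$. The only assumption on $\mathcal D$ is that, for a known $\kappa\ge1$,
\begin{equation}\label{eq:kappa}
\mathcal D(\{i\}\times\Y)\le\kappa\pi_i\qquad\text{for all }i\in\mathcal V.
\end{equation}
Sampling by degree has $\kappa=1$. For uniform sampling, $\kappa$ is the ratio of the average to the minimum degree. The labels may be noisy, and need not be smooth over the graph.

\begin{definition}[Margin error]
Fix a floor $\tau\in(0,1/2]$, and let $\Lambda:=\log(1+1/\tau)>1$. The margin of $\bT$ at $(i,y)$ and its $\gamma$-margin error are
\[
\mar_{\bT}(i,y):=\min_{c\ne y}\log\frac{\tau+s_y(i)}{\tau+s_c(i)},\qquad
\err_\gamma(\bT):=\mathcal D\{\mar_{\bT}\le\gamma\}.
\]
The same frequency on a sample is denoted by $\herr_\gamma(\bT)$.
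\end{definition}

Thus $\err_0$ is the misclassification rate, with ties counted as errors, and does not depend on $\tau$. For $\gamma>0$, a node is also counted if it is decided by a near-tie or by scores far below $\tau$. One may regard $\gamma$ as the relative precision of the scores and $\Lambda$ as their dynamic range.

\section{Adaptive Diffusions of Any Length}\label{sec:main}

Algorithm \ref{alg} runs each walk once, and stores a step only if it differs noticeably from the last stored step of the same parity. It then fits coefficients on the stored steps. Differences are measured with
\begin{equation}\label{eq:rho}
\varrho_h(a,b):=\frac{|a-b|}{\max(a,b)+h}=1-\exp\Big(-\Big|\log\frac{a+h}{b+h}\Big|\Big),\qquad a,b>0,\ h\ge0 .
\end{equation}
The first expression shows that $\varrho_h$ is nonincreasing in $h$. The second shows that it is a metric, because $1-e^{-x}$ is increasing and subadditive.

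\begin{algorithm}[h]
\caption{\textsc{Adaptation on a Dictionary of Steps}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\mathbf W$, seeds $\{\mathbf v_c\}$, $m$ labeled nodes, parameters $K,\gamma,\tau,\kappa$
\State Take $\eta$ from Proposition \ref{prop:dict} for the accuracy pair $\big(\gamma/4,\ 1/(\kappa|\Y|\sqrt m)\big)$
\For{$c\in\Y$}
\State $\K_c\gets\emptyset$
\For{$k=1,\dots,K$}
\State Advance the walk, and set $g_k(i)\gets\tau+[\mathbf H^k\mathbf v_c]_i/\pi_i$
\State Let $\bar k$ be the largest element of $\K_c$ with the parity of $k$
\If{$\bar k$ does not exist or $\E_\pi\varrho_0(g_{\bar k},g_k)^2>\eta$}
\State Add $k$ to $\K_c$ and store $g_k$
\EndIf
\EndFor
\EndFor
\State \textbf{Output:} a minimizer $\hat\bT$ of $\herr_{\gamma/4}$ among all $\bT$ with each $\bt_c$ supported on $\K_c$
\end{algorithmic}
\end{algorithm}

The pass takes $\mathcal O(K|\mathcal E|)$ operations per class. For $K=\infty$ the same rule defines finite sets $\K_c$, by Proposition \ref{prop:dict}.

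\subsection{Label complexity}

\begin{theorem}\label{thm:upper}
Fix an undirected graph, seed vectors, $K\le\infty$, $\gamma\in(0,1]$, and $\beta\in(0,1)$. Let Algorithm \ref{alg} receive $m$ independent draws from a law obeying \eqref{eq:kappa}. With probability at least $1-\beta$,
\[
\err_0(\hat\bT)\le\inf_{\bT\in(\mathcal S^K)^{\Y}}\err_\gamma(\bT)+C\,|\Y|\,\Lambda\sqrt{\frac{\kappa}{\gamma m}}\;\log^4\frac{2m\kappa|\Y|\Lambda}{\gamma\beta}.
\]
\end{theorem}

The seeds must be fixed before the sample is drawn, but are otherwise arbitrary. In particular, they may be mislabeled. The next theorem shows that the rate cannot be improved for two classes, even by a learner whose output is not a diffusion.

\begin{theorem}\label{thm:lower}
Let $\tau\le2^{-7}$, $\gamma\in(0,1/2]$, $\kappa\ge1$, $m\ge1$, and $\epsilon>0$. There exist a simple regular unweighted graph, uniform seed vectors on two disjoint sets, a finite $K$, and a finite family of laws with noiseless binary labels obeying \eqref{eq:kappa}, such that:
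\begin{enumerate}
\item every law in the family has $\inf_{\bT}\err_\gamma(\bT)\le\epsilon$; and
\item every learner that sees the graph, the seeds, and $m$ independent draws has, under some law in the family, expected misclassification rate at least $C^{-1}\min\{1,\Lambda\sqrt{\kappa/(\gamma m)}\}$.
\end{enumerate}
For $\kappa=1$ the nodes are sampled uniformly.
\end{theorem}

Letting $\tau$ or $\gamma$ tend to zero shows that neither can be dropped from Theorem \ref{thm:upper}.

\noindent\textbf{Remark 1.} Both structural assumptions are needed. On a directed cycle with one seed per class, the landing probabilities run through all coordinate vectors. On an undirected path with $N$ even and a seed at each end, those of each class span $\mathbb R^N$. So $\mathbf f_c$ can be made uniform on class $c$, whatever the labeling, using nonnegative coefficients in the first case and signed ones in the second. The benchmark then has no margin errors, while no learner with $m\ll N$ labels can do appreciably better than chance on a random labeling.

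\subsection{Variation of the landing probabilities}

Fix one seed vector $\mathbf v$, and set $g_k(i):=\tau+[\mathbf H^k\mathbf v]_i/\pi_i$. With $P:=\mathbf D^{-1}\mathbf W$ acting on functions, we have
\begin{equation}\label{eq:g}
g_{k+1}=Pg_k,\qquad g_k\ge\tau,\qquad\E_\pi g_k\le1+\tau .
\end{equation}
The floored score of a diffusion is $F_{\bt}:=\sum_k\theta_kg_k$. No upper bound on $g_k$ is available that is independent of the graph, so its changes must be measured in relative terms. The appropriate reference turns out to be the smallest value that the node sees \emph{later}. Fix a horizon $T$, and let
\[
\ug_k(i):=\min\{g_t(i):k\le t\le T,\ t-k\text{ even}\}.
\]

\begin{proposition}\label{prop:energy}
Let $[a_j,b_j]\subseteq[0,T]$ be integer intervals of even length with disjoint interiors. For every $M\ge0$,
\[
\sum_j\sum_i\pi_i\,\varrho_{M\ug_{b_j}(i)}\big(g_{a_j}(i),g_{b_j}(i)\big)^2\le\frac{64\Lambda}{M+4}.
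\]
\end{proposition}

Here all nodes use the same intervals. We need to let each node choose its own.

\begin{definition}[Relative variation]\label{def:V}
Let $k_0<\dots<k_{J-1}$ be steps of equal parity. For a node $i$, put $a_r:=g_{k_r}(i)$ and $\ua_r:=\min_{s\ge r}a_s$. Its relative variation is
\[
V(i):=\max\Big(\sum_j\frac{(a_{r_j}-a_{s_j})^2}{\ua_{s_j}^2}\Big)^{1/2},
\]
where the maximum is over families of index intervals $[r_j,s_j]$ with disjoint interiors. If $J\le1$, then $V:=0$.
\end{definition}

\begin{theorem}\label{thm:var}
For every undirected graph, seed vector, set of $J\ge2$ steps of equal parity, and $M>0$,
\[
\pi\{V>M\}\le\frac{512\,\Lambda\,\lceil\log_2J\rceil^2}{M}.
\]
\end{theorem}

\subsection{Dictionary of steps}

Let $\K$ be a set of at most $J$ steps, and let $V^{\rm e}$ and $V^{\rm o}$ be the relative variations along its even and odd elements. Define the \emph{roughness} $R:=1+V^{\rm e}+V^{\rm o}+J^{-1}\max_{k\in\K}g_k$. Theorem \ref{thm:var}, together with \eqref{eq:g} and Markov's inequality, gives
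\begin{equation}\label{eq:R}
\pi\{R>M\}\le C_0\Lambda\log^2(2J)/M\qquad\text{for all }M>0,
\end{equation}
where we take $C_0\ge4$. At nodes of small roughness, a diffusion can be replaced by a few randomly chosen steps.

\begin{proposition}\label{prop:sample}
Let $\delta\in(0,1/8]$ and $n:=\lceil\delta^{-1}\log(J/(\delta\tau))\rceil$. There is a set $\mathcal N_\delta$ of at most $(J+1)^{2n+2}$ probability vectors on $\K$, each with at most $2n+2$ nonzero entries, with the following property. For each probability vector $\bt$ on $\K$ there is a random $\tilde\bt\in\mathcal N_\delta$ such that, for all nodes $i$ and all $\gamma\in(0,1]$,
\[
\Pr\Big\{\Big|\log\frac{F_{\tilde\bt}(i)}{F_{\bt}(i)}\Big|>\gamma\Big\}\le2\exp\Big(-\frac{\gamma^2}{144\,\delta^2R(i)^2}\Big).
\]
\end{proposition}

The error is of order $\delta$ with about $\Lambda/\delta$ steps. It thus decays like the inverse of the number of steps, rather than its inverse square root. This is why Theorem \ref{thm:upper} has $\gamma^{-1/2}$ in place of the usual $\gamma^{-1}$.

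Call $\bt'$ a \emph{$(\gamma,\epsilon)$-approximation} of $\bt$ if $\pi\{|\log(F_{\bt'}/F_{\bt})|>\gamma\}\le\epsilon$.

\begin{proposition}\label{prop:dict}
For an accuracy pair $(\gamma,\epsilon)\in(0,1]^2$ and a sufficiently large absolute constant $C$, let
\[
S:=\Big\lceil\frac{C\Lambda^2}{\gamma\epsilon}\log^4\frac{2\Lambda}{\gamma\epsilon}\Big\rceil,\qquad\eta:=\frac{\epsilon\gamma^2}{256S}.
\]
With threshold $\eta$, the pass in Algorithm \ref{alg} stores at most $2+32\Lambda/\eta=\tilde{\mathcal O}(\Lambda^3\gamma^{-3}\epsilon^{-2})$ steps. Every $\bt\in\mathcal S^K$ has a $(\gamma,\epsilon)$-approximation supported on at most $S$ of the stored steps.
\end{proposition}

\subsection{Generalization}

The last ingredient compares sample and population errors for all coefficients at once.

\begin{proposition}\label{prop:unif}
Fix the seeds, sets $\K_c$ of at most $J$ steps, a level $s\ge0$, and $\gamma,\beta\in(0,1]$. Draw $m$ independent pairs from a law obeying \eqref{eq:kappa}. With probability at least $1-\beta$, every $\bT$ with each $\bt_c$ supported on $\K_c$ satisfies
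\[
\err_s(\bT)\le\herr_{s+\gamma}(\bT)+\Delta,\qquad\herr_s(\bT)\le\err_{s+\gamma}(\bT)+\Delta,
\]
where $\Delta:=C|\Y|\Lambda\sqrt{\kappa/(\gamma m)}\,\log^4\big(2Jm|\Y|/(\gamma\beta)\big)$.
\end{proposition}

\noindent\textbf{Remark 2.} Since Proposition \ref{prop:unif} is uniform, it certifies the output of any solver, including a quadratic program of the kind used in \cite{adadif}, provided that the sample is independent of the seeds. Exact minimization is needed only for the comparison with the best diffusion. That minimization has a number of variables and constraints independent of $N$ and $K$, and it is a linear feasibility problem when its optimal value is zero. No polynomial-time bound is claimed in general.

\section{Adaptive Diffusions without a Margin}\label{sec:nomargin}

In practice one sample provides both the seeds and the coefficients, and accuracy is measured without a margin. Both features can be accommodated if the seed weights are slightly random.

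Let $(i_a,y_a)$, $a=1,\dots,m$, be independent draws from $\mathcal D$, of which $m_c$ have class $c$. Fix $\sigma\in(0,1]$, let $\xi_1,\dots,\xi_m$ be independent and uniform on $[1-\sigma,1]$, and set
\begin{equation}\label{eq:seeds}
\mathbf v_c:=\frac1{m_c}\sum_{a:y_a=c}\xi_a\mathbf e_{i_a}\qquad(\mathbf v_c:=\mathbf0\text{ if }m_c=0).
\end{equation}
As $\sigma\to0$, these become the usual class-normalized seeds. Say that $\bT$ \emph{succeeds} at $(i,y)$ if, with these seeds, $s_y(i)\ge\tau$ and $s_y(i)>s_c(i)$ for all $c\ne y$. Given the sample, let $\mathrm{Err}(\bT)$ be the probability of failure over $(i,y)\sim\mathcal D$ and the weights $\xi_a$.

The learner holds out each labeled pair independently with probability $q:=m^{-1/5}$. It forms seeds as in \eqref{eq:seeds} from the remaining pairs, normalizing by their own class counts. It then runs Algorithm \ref{alg} on the held-out pairs with $\gamma:=m^{-3/5}$.

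\begin{theorem}\label{thm:nomargin}
On every undirected graph, for every $K\le\infty$ and every law obeying \eqref{eq:kappa}, the expected misclassification rate of this learner is at most
\[
\E\Big[\inf_{\bT\in(\mathcal S^K)^{\Y}}\mathrm{Err}(\bT)\Big]+C|\Y|\Big(\frac1\sigma+\Lambda\sqrt\kappa\Big)\frac{\log^4(2m\kappa|\Y|\Lambda)}{m^{1/10}}.
\]
\end{theorem}

The infimum is inside the expectation. The benchmark therefore seeds its walks with all $m$ labels, and chooses its coefficients knowing both the sample and $\mathcal D$, though not the weights $\xi_a$. For fixed $|\Y|$ and $\kappa$, the excess error tends to zero uniformly over all graphs, even with $\sigma=m^{-1/11}$ and $\tau=\exp(-m^{1/11})$.

The dependence on $\gamma$ in Theorem \ref{thm:upper} is essential to the proof. Random weights guarantee a margin only of order $m^{-1/2}$, at which a bound of order $1/(\gamma\sqrt m)$ would be vacuous. The exponent $1/10$ is not claimed to be optimal.

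\section{Contributions in Context of Prior Works}\label{sec:prior}

Mixtures of landing probabilities were studied as functional rankings in \cite{baeza}. The class-specific, simplex-constrained model is that of \cite{adadif}, which also considers dictionaries of preselected diffusions and asks for adaptation on the fly. The distinguishability threshold of \cite{adadif} bounds the \emph{time} after which the landing probabilities stop changing, and diverges as the spectral gap closes. Proposition \ref{prop:dict} bounds \emph{how often} they change, and needs no gap. The analyses in \cite{kloumann,li} derive coefficients for block models, whereas the results here concern learning them on an arbitrary graph.

Learned propagation coefficients also appear in graph neural networks \cite{gpr}. Generalization bounds for these models \cite{tang,martirosyan} are expressed through norms of the features, filters, and polynomial bases. They cover signed filters and node features, which are not treated here, but do not give a minimax rate for seeded diffusions. Du, Huang, and Sharma \cite{du} prove that tuning one hyperparameter of label propagation has pseudo-dimension $\Theta(\log N)$. Their samples are entire graphs and they use no margin, so the settings differ. We are not aware of an earlier accuracy guarantee for adaptive diffusions that is uniform in both $N$ and $K$.

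Several ideas in the proofs come from learning theory. Proving margin bounds by random approximation is due to Schapire, Freund, Bartlett, and Lee \cite{schapire}. For $K$ bounded base classifiers and additive margin $\gamma$, their bound is of order $\gamma^{-1}\sqrt{\log K\log m/m}$. Improving such approximations by stratification goes back to Makovoz \cite{makovoz}, and related ideas were used for classification in \cite{kp}. Learning from a cover adapted to a known input distribution follows \cite{benedek}.

The representation of a reversible walk by a martingale is Rota's \cite{rota}. Maximal and variation inequalities for such walks are known in $L^p$ for $1<p<\infty$ \cite{stein,jones,lemerdy}. Seed densities, however, are bounded only in $L^1$, where even the weak maximal inequality fails \cite{ornstein,tao}. Theorem \ref{thm:var} applies to $L^1$ data and measures variation relative to the future minimum. Its dependence on the number of steps is then removed by Proposition \ref{prop:dict}. The proof uses a potential of Az\'ema--Yor type \cite{azema} and the classical dyadic argument of Rademacher and Menshov. The case $M=0$ of Proposition \ref{prop:energy} is akin to entropy-increment inequalities under detailed balance \cite{alhambra}. Finally, the delayed release of mass in Theorem \ref{thm:lower} is borrowed from \cite{ornstein,tao}.

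\section{Conclusions}\label{sec:concl}

On undirected graphs, the number of labels needed to adapt nonnegative diffusions is governed by the precision and dynamic range of the scores, and by the sampling law. For a fixed number of classes, the upper bound is free of the graph size and walk length, and for two classes it is tight up to logarithmic factors. With randomly weighted seeds and a very small floor, the best diffusion can be matched in ordinary accuracy.

Three questions remain open: the optimal exponent in Theorem \ref{thm:nomargin}, the optimal dependence on $|\Y|$, and whether a polynomial-time learner can attain the guarantee of Theorem \ref{thm:upper}.

\appendix

\subsection{Proof of Proposition \ref{prop:energy}}

Let $X_0,\dots,X_T$ be the stationary chain with kernel $P$. Put $Z_k:=g_k(X_k)$ and $I_k:=\min_{k\le t\le T}Z_t$. Reversibility and \eqref{eq:g} give
\begin{equation}\label{eq:mart}
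\E[Z_k\mid X_{k+1},\dots,X_T]=(Pg_k)(X_{k+1})=Z_{k+1}.
\end{equation}

\emph{Step 1: a bound along the trajectory.} Define
\[
\psi_h(a,b):=\frac{b-a}{a+h}-\log\frac{b+h}{a+h}=\int_a^b\frac{b-x}{(x+h)^2}\,dx .
\]
The integral shows that $\psi_h$ is nonincreasing in $h$ and that $\psi_h\ge\varrho_h^2/2$. Let $e_k:=\E\,\psi_{MI_{k+1}}(Z_{k+1},Z_k)$, and consider
\[
\varphi(x,z):=\log(x+Mz)-\frac M{M+1}\log z .
\]
This function increases in $x$, and $\partial_z\varphi=\frac M{x+Mz}-\frac M{(M+1)z}\ge0$ for $z\ge x$. Either $I_k=I_{k+1}$ or $I_k=Z_k<I_{k+1}$, so in both cases $\varphi(Z_k,I_k)\le\varphi(Z_k,I_{k+1})$. By \eqref{eq:mart}, the linear term in $e_k$ has mean zero. Hence
\[
e_k=\E\varphi(Z_{k+1},I_{k+1})-\E\varphi(Z_k,I_{k+1})\le\E\varphi(Z_{k+1},I_{k+1})-\E\varphi(Z_k,I_k).
\]
Now $\varphi(x,x)=\log(M+1)+(\log x)/(M+1)$ and $\varphi(Z_0,I_0)\ge\varphi(I_0,I_0)\ge\varphi(\tau,\tau)$. Summing and using Jensen's inequality,
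\begin{equation}\label{eq:budget}
\sum_{k=0}^{T-1}e_k\le\frac{\E\log Z_T-\log\tau}{M+1}\le\frac\Lambda{M+1}.
\end{equation}
For $a<b$ write $e[a,b]:=\sum_{k=a}^{b-1}e_k$. In the next identity the linear terms again have mean zero, and the logarithms telescope. Since $I_{k+1}\le I_b$ for $k<b$,
\begin{equation}\label{eq:coarse}
\E\,\psi_{MI_b}(Z_b,Z_a)=\sum_{k=a}^{b-1}\E\,\psi_{MI_b}(Z_{k+1},Z_k)\le e[a,b].
\end{equation}

\emph{Step 2: replacing the minimum along the trajectory.} If $b+2r\le T$, then
\[
\E[Z_{b+r}\mid X_0,\dots,X_b]=(P^rg_{b+r})(X_b)=g_{b+2r}(X_b).
\]
Thus $\E[I_b\mid X_0,\dots,X_b]\le\ug_b(X_b)$, and $I_b\le2\ug_b(X_b)$ with conditional probability at least $1/2$. The conditioning determines $Z_a$ and $Z_b$, so \eqref{eq:coarse} yields
\begin{equation}\label{eq:step2}
\E\,\varrho_{2M\ug_b(X_b)}(Z_a,Z_b)^2\le2\,\E\,\varrho_{MI_b}(Z_a,Z_b)^2\le4e[a,b].
\end{equation}

\emph{Step 3: comparing values at one node.} Let $b=a+2r$ and $u=a+r$. If $b\le t\le T$ and $t-b$ is even, then $\ug_u\le g_{t-r}$, so $P^r\ug_u\le g_t$. Therefore $P^r\ug_u\le\ug_b$. Draw $i\sim\pi$, and then $j\sim P^r(i,\cdot)$. Given $i$, we have $\ug_u(j)\le2\ug_b(i)$ with probability at least $1/2$. On this event, the triangle inequality and monotonicity in $h$ give
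\[
\varrho_{4M\ug_b(i)}(g_a(i),g_b(i))\le\varrho_{2M\ug_u(j)}(g_a(i),g_u(j))+\varrho_{2M\ug_b(i)}(g_u(j),g_b(i)).
\]
The pair $(i,j)$ has the law of $(X_a,X_u)$, and by reversibility $(j,i)$ has the law of $(X_u,X_b)$. Squaring, averaging, and applying \eqref{eq:step2} twice,
\[
\tfrac12\,\E_\pi\varrho_{4M\ug_b}(g_a,g_b)^2\le8e[a,u]+8e[u,b]=8e[a,b].
\]
Sum over the intervals, apply \eqref{eq:budget}, and replace $M$ by $M/4$. \qed

\subsection{Proof of Theorem \ref{thm:var}}

Let $Q:=\lceil\log_2J\rceil$ and $M\ge0$. Call an interval $[l2^p,(l+1)2^p]\subseteq[0,J-1]$ dyadic; its level $p$ lies in $\{0,\dots,Q-1\}$. In the notation of Definition \ref{def:V}, put
\[
U(i):=\sum_{[r,s]\text{ dyadic}}\varrho_{M\ua_s}(a_r,a_s)^2 .
\]
With $T=k_{J-1}$ we have $\ua_s\ge\ug_{k_s}(i)$. Proposition \ref{prop:energy}, applied to each level, gives $\E_\pi U\le64Q\Lambda/(M+4)$. Hence $U\le1/(8Q)$ outside a set of $\pi$-measure at most $512Q^2\Lambda/(M+4)$. Fix a node outside that set.

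Any index interval $[r,s]$ splits into at most $2Q$ dyadic intervals $[r',s']$, and $\ua_{s'}\le\ua_s$ for each of them. By the triangle and Cauchy--Schwarz inequalities, every family of intervals with disjoint interiors satisfies
\begin{equation}\label{eq:family}
\sum_j\varrho_{M\ua_{s_j}}(a_{r_j},a_{s_j})^2\le2QU(i)\le1/4 .
\end{equation}
Given $r$, choose $s\ge r$ with $a_s=\ua_r$, so that $\ua_s=\ua_r$. Applied to $[r,s]$ alone, \eqref{eq:family} reads $a_r-\ua_r\le(a_r+M\ua_r)/2$, that is, $a_r\le(M+2)\ua_r$. Consequently, for all $r<s$ we have $\max(a_r,a_s)\le(M+2)\ua_s$, and so
\[
|a_r-a_s|/\ua_s\le(2M+2)\,\varrho_{M\ua_s}(a_r,a_s).
\]
A second use of \eqref{eq:family} gives $V(i)\le M+1$. Thus $\pi\{V>M+1\}\le512Q^2\Lambda/(M+4)$, which proves the claim for thresholds of at least one. For smaller thresholds it is trivial. \qed

\subsection{Proof of Proposition \ref{prop:sample}}

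\emph{Construction.} Treat the two parities separately and independently. Let $\alpha$ be the mass that $\bt$ puts on one parity. Divide $(0,\alpha]$ into intervals of lengths $\theta_k$, one for each step of that parity, with longer walks to the left. Let $k(u)$ be the step whose interval contains $u$, so that $k(u)$ is nonincreasing. Partition $(0,1]$ into the strata
\[
B_l:=(e^{-l\delta},e^{-(l-1)\delta}]\quad(1\le l\le n),\qquad B_{n+1}:=(0,e^{-n\delta}].
\]
All have length at most $\delta$, and $|B_{n+1}|\le\delta\tau/J$. Draw $u_l$ uniformly from each $B_l$, independently. If $u_l\le\alpha$, add weight $|B_l|$ to step $k(u_l)$.

Let $\bt'$ collect the weights from both parities. Then $\E\bt'=\bt$. For each parity at most one stratum straddles $\alpha$, so $|\mathbf1^{\mathsf T}\bt'-1|\le2\delta$. Put $\tilde\bt:=\bt'/\mathbf1^{\mathsf T}\bt'$. This vector is determined by assigning a step, or nothing, to each of $2n+2$ strata that do not depend on $\bt$. The possible outcomes form $\mathcal N_\delta$.

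\emph{Concentration.} Fix a node $i$, and write $F:=F_{\bt}(i)$ and $R:=R(i)$. Then $F':=\sum_k\theta'_kg_k(i)$ is a sum of independent terms, one for each stratum, and has mean $F$. We bound the lengths of their ranges for one parity, using the notation of Definition \ref{def:V}.

Suppose that $l\le n$ and that $k(u)=k_r$ for some $u\in B_l$. Then $k(u')\ge k_r$ for all $u'\le e^{-l\delta}$, so $F\ge e^{-l\delta}\ua_r$. Therefore
\begin{equation}\label{eq:stratum}
|B_l|=(e^\delta-1)e^{-l\delta}\le2\delta F/\ua_r .
\end{equation}
A stratum disjoint from $(0,\alpha]$ contributes nothing, and there are three other cases.
\begin{itemize}
\item If $l\le n$ and $B_l\subseteq(0,\alpha]$, the range has length $|B_l||a_r-a_s|$ for two indices $r\le s$ that occur in $B_l$. By \eqref{eq:stratum}, this is at most $2\delta F|a_r-a_s|/\ua_s$. Since $k(u)$ is monotone, the intervals $[r,s]$ of different strata have disjoint interiors. Their squared lengths of range sum to at most $4\delta^2F^2V^2$.
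\item If $l\le n$ and $B_l$ straddles $\alpha$, the range has length at most $|B_l|a_r$ for an index $r$ that occurs in $B_l$. The definition of $V$ gives $a_r\le(1+V)\ua_r$, so this is at most $2\delta F(1+V)$.
\item For $l=n+1$, the length is at most $\delta\tau J^{-1}\max_kg_k(i)\le\delta FR$.
\end{itemize}
Over both parities, the squared lengths sum to at most $18\delta^2F^2R^2$. Hoeffding's inequality gives
\[
\Pr\{|F'-F|>\gamma F/4\}\le2\exp\big(-\gamma^2/(144\delta^2R^2)\big).
\]
If $\delta\le\gamma/8$, then outside this event $|\log(F_{\tilde\bt}(i)/F)|\le2|\log(1-\gamma/4)|<\gamma$. If $\delta>\gamma/8$, the claimed bound exceeds $2e^{-4/9}>1$. \qed

\subsection{Proof of Proposition \ref{prop:dict}}

Consecutive stored steps of one parity satisfy $\E_\pi\varrho_0^2>\eta$. By Proposition \ref{prop:energy} with $M=0$, each parity has at most $1+16\Lambda/\eta$ stored steps.

We next note that, for any $\gamma',\epsilon'\in(0,1]$, a vector with $J$ nonzero entries has a $(\gamma',\epsilon')$-approximation supported on at most
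\begin{equation}\label{eq:thin}
\frac{C\Lambda^2}{\gamma'\epsilon'}\log^4\frac{2J\Lambda}{\gamma'\epsilon'}
\end{equation}
of them. Indeed, take $M:=2C_0\Lambda\log^2(2J)/\epsilon'$ and $\delta:=\gamma'/(12M\sqrt{\log(4/\epsilon')})$. By \eqref{eq:R}, $\pi\{R>M\}\le\epsilon'/2$. At every other node, the vector of Proposition \ref{prop:sample} fails with probability at most $\epsilon'/2$. Some outcome therefore fails on a set of measure at most $\epsilon'$, and $2n+2$ is bounded by \eqref{eq:thin}.

The parameters of successive approximations add. It thus suffices to carry out four stages, each a $(\gamma/4,\epsilon/4)$-approximation.

First, truncate and renormalize $\bt$ so that its support is finite. The error can be made arbitrarily small, because on a finite graph all $g_k$ lie between $\tau$ and $\max_ig_0(i)$.

Second, put $J_0:=(C_1\Lambda/(\gamma\epsilon))^{16}$ with $C_1\ge8$ large. While the support size $J$ is at least $J_0$, apply \eqref{eq:thin} with $\gamma'=\epsilon'=J^{-1/8}$. The new size is at most $C\Lambda^2J^{1/4}\log^4(2\Lambda J^{5/4})\le\sqrt J$, since $\Lambda^2\le J^{1/8}/C_1^2$. Read backwards, the sizes at which this is done are at least $J_0,J_0^2,J_0^4,\dots$. The accumulated error in each parameter is at most $\sum_{j\ge0}J_0^{-2^j/8}\le2J_0^{-1/8}\le\gamma\epsilon/4$.

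Third, apply \eqref{eq:thin} with $J<J_0$ and $(\gamma',\epsilon')=(\gamma/4,\epsilon/4)$. At most $S$ steps remain.

Fourth, move the weight of each remaining step $k$ to the largest stored step $\bar k\le k$ of the same parity. The storage rule ensures $\E_\pi\varrho_0(g_{\bar k},g_k)^2\le\eta$. By \eqref{eq:rho}, $|\log(g_k/g_{\bar k})|>\gamma/4$ implies $\varrho_0(g_{\bar k},g_k)>\gamma/8$. The nodes where this happens for some remaining $k$ have measure at most $64S\eta/\gamma^2=\epsilon/4$. At all other nodes every term, and hence the mixture, changes by a factor between $e^{-\gamma/4}$ and $e^{\gamma/4}$. \qed

\subsection{Proofs of Proposition \ref{prop:unif} and Theorem \ref{thm:upper}}

\emph{Proposition \ref{prop:unif}.} We group nodes by roughness. Rough nodes require finer approximations, but they are proportionally rarer.

Let $\lambda:=\log(2Jm|\Y|/(\gamma\beta))$, and let $R$ now denote the largest roughness over the classes. By \eqref{eq:kappa} and \eqref{eq:R},
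\[
\mathcal D\{R>M\}\le A/M,\qquad A:=C_0\kappa|\Y|\Lambda\lambda^2 .
\]
Put $B:=C|\Y|\Lambda\lambda^3/\gamma$ with $C$ large. We may assume $AB\le m$, as the claim is otherwise trivial. Let $p_*$ be the least positive integer with $2^{p_*}\ge\sqrt{Am/B}$. Then $2^{p_*}\le2\sqrt{Am/B}\le2m$, and so $p_*\le2\lambda$. Partition the nodes into
\[
G_p:=\{2^{p-1}<R\le2^p\}\quad(1\le p\le p_*),\qquad G_\infty:=\{R>2^{p_*}\}.
\]
Their probabilities are at most $2A/2^p$ and $\sqrt{AB/m}$, respectively.

For each $p$, apply Proposition \ref{prop:sample} to every class, with $\delta_p:=\gamma/(48\cdot2^p\sqrt\lambda)$ and accuracy $\gamma/4$. This replaces $\bT$ by a random $\tilde\bT$ in a fixed set $\mathcal M_p$, where
\[
\log|\mathcal M_p|\le C|\Y|\,\delta_p^{-1}\log\frac J{\delta_p\tau}\,\log(J+1)\le B2^p .
\]
At any node of $G_p$, the two margins differ by at most $\gamma/2$, except with probability $2|\Y|e^{-\lambda}\le1/m$. Hence, for $i\in G_p$ and every $y$,
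\begin{equation}\label{eq:sandwich}
\mathbf1\{\mar_{\bT}\le s\}-\frac1m\le\Pr\{\mar_{\tilde\bT}\le s+\gamma/2\}\le\mathbf1\{\mar_{\bT}\le s+\gamma\}+\frac1m .
\end{equation}

By Bernstein's inequality, the frequency of an event of probability at most $x$ is within $\sqrt{2xt/m}+t/m$ of its probability, except with probability $2e^{-t}$. Apply this to each event $\{i\in G_p,\ \mar_{\bT'}(i,y)\le s+\gamma/2\}$ with $\bT'\in\mathcal M_p$, taking $t=B2^p+\log(2(p_*+1)/\beta)\le CB2^p$. Apply it also to $G_\infty$, taking $t=\log(2(p_*+1)/\beta)$. With probability at least $1-\beta$, all deviations of the first kind are at most
\[
C\sqrt{\frac{A2^{-p}\cdot B2^p}m}+\frac{CB2^p}m\le C\sqrt{\frac{AB}m},
\]
and the frequency of $G_\infty$ is at most $C\sqrt{AB/m}$.

Integrate the left inequality of \eqref{eq:sandwich} over $G_p\times\Y$ under $\mathcal D$, and the right one under the empirical law. The middle terms differ by at most $C\sqrt{AB/m}$. Summing over $p$ and adding $G_\infty$ gives
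\[
\err_s(\bT)\le\herr_{s+\gamma}(\bT)+C\lambda\sqrt{AB/m},
\]
and the last term is at most $\Delta$. Exchanging the two laws proves the other inequality. \qed

\emph{Theorem \ref{thm:upper}.} The sets $\K_c$ do not depend on the drawn pairs. By Proposition \ref{prop:dict}, their sizes are bounded by a fixed polynomial in $m$, $\kappa$, $|\Y|$, $\Lambda$, and $1/\gamma$. Given any $\bT$, let $\bT'$ consist of the approximations supplied by that proposition. The margins of $\bT$ and $\bT'$ differ by at most $\gamma/2$, outside a set of $\mathcal D$-probability at most $m^{-1/2}$. Apply Proposition \ref{prop:unif} with $\gamma/4$ and $\beta/2$ in place of $\gamma$ and $\beta$, at the levels $s=0$ and $s=\gamma/4$. Then
\[
\err_0(\hat\bT)\le\herr_{\gamma/4}(\hat\bT)+\Delta\le\herr_{\gamma/4}(\bT')+\Delta\le\err_{\gamma/2}(\bT')+2\Delta\le\err_\gamma(\bT)+m^{-1/2}+2\Delta .
\]
Taking the infimum over $\bT$ completes the proof. \qed

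\subsection{Proof of Theorem \ref{thm:lower}}

The graph has many small cells, which receive pulses of probability at widely separated times and then drain into a reservoir. A class claims a cell by putting weight on the step at which its pulse arrives.

\emph{Parameters.} Let $L:=\lfloor(\log_2(1/\tau)-1)/2\rfloor$. Then $L\ge3$, $L\ge\Lambda/3$, and $\tau\le2^{-2L-1}$. Put $w_0:=\min\{1,L\sqrt{\kappa/(\gamma m)}\}$, choose a rational $\omega$ with $w_0/40\le\kappa\omega\le w_0/20$, and set $n:=\lfloor L/(100\gamma\omega)\rfloor\ge1$. Then
\begin{equation}\label{eq:cells}
Ln\ge\frac{L^2}{200\gamma\omega}\ge2m\kappa\omega .
\end{equation}
The cells are numbered $j=1,\dots,Ln$, and cell $j$ belongs to block $b(j):=\lceil j/n\rceil$. Let $\alpha_b:=2^{b-L-1}$, so that $\sum_{b\le L}\alpha_b<1$.

\emph{A weighted graph.} Let $\eta$ and $\zeta$ be reciprocals of large integers. Join cell $j$ to a reservoir node by an edge of weight $\eta^{2j}\omega/(Ln)$. Add loops that bring the degree of each cell to $\omega/(Ln)$, and that of the reservoir to $1-\omega$. Call this part the star.

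Set $t_j:=\eta^{1-2j}$ and $K:=t_{Ln}$. Add a path $z_1,\dots,z_{K+1}$ whose edge $z_{k-1}z_k$ has weight $\zeta^{K+2-k}$. Join two seed nodes $z_0^+$ and $z_0^-$, one for each class, to $z_1$ with weight $\zeta^{K+1}$. The two classes then have identical landing probabilities for $k\ge1$. Finally, join $z_{t_j-1}$ to cell $j$ with weight $r_j\zeta^{K+2-t_j}$, where
\[
\frac{r_j}{1+r_j}=\frac{\alpha_{b(j)}/n}{1-\sum_{j'<j}\alpha_{b(j')}/n}.
\]

Let $\zeta\to0$ with $\eta$ fixed. The stationary mass outside the star vanishes. During the first $K$ steps, the probability that the walk moves backwards on the path or leaves the star also vanishes. In the limit, mass $\alpha_{b(j)}/n$ enters cell $j$ exactly at step $t_j$, and then moves within the star.

Next let $\eta\to0$. By step $t_j$, the walk has used an edge between the reservoir and a cell $j'\ge j$ with probability $\mathcal O(\eta)$. Replace these edges by loops. The chain on the reservoir and the cells $j'<j$ is then lazy, and its spectral gap is at least $\eta^{2j-2}$. Indeed, the variance of a function is at most its mean squared deviation from its value at the reservoir, which is at most $\eta^{2-2j}$ times the Dirichlet form. Since $(t_j-1-t_{j-1})\eta^{2j-2}\to\infty$, all earlier pulses have mixed by step $t_j-1$.

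The densities $[\mathbf H^k\mathbf v_c]_i/\pi_i$ at the steps $k=t_j-1$ and $k=t_j$ therefore have the following limits, where $b=b(j)$.
\begin{itemize}
\item On the reservoir and the cells $j'<j$, both equal a number $u_j$. It is the mass of the earlier pulses divided by a number in $[1/2,1]$. Hence $u_j\le4\alpha_b$, and $u_j\ge\alpha_1$ if $b\ge2$.
\item On cell $j$, they are $0$ and $\alpha_bL/\omega$, respectively.
\item On the cells $j'>j$, both are $0$.
\end{itemize}

\emph{Every labeling of the cells is realized.} Give the cells arbitrary labels $y_j\in\{+,-\}$. Label all other nodes $+$, except for $z_0^-$. Put $\vartheta_+:=1+4\gamma\le3$ and $\vartheta_-:=1$. For each $j$, let $\bt_c$ put weight $\vartheta_c4^{-b(j)}/n$ on step $t_j$ if $y_j=c$, and on step $t_j-1$ otherwise. These weights sum to less than one. Put the remainder on step $1$, which contributes nothing on the star.

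Write $x_b:=4^{-b}\alpha_b=2^{-b-L-1}\ge\tau$ and $\Gamma_j:=\sum_{j'>j}4^{-b(j')}u_{j'}/n$. For a cell $j$ in block $b$, we have $\Gamma_j\le4\sum_{b'\ge b}x_{b'}\le8x_b$, and the limiting scores are
\[
s_c(j)=\vartheta_c\Big(\Gamma_j+\mathbf1\{y_j=c\}\,\frac{x_bL}{\omega n}\Big),\qquad\frac L{\omega n}\ge100\gamma .
\]
The true score exceeds the other by at least $100\gamma x_b-32\gamma x_b$, while the other score plus $\tau$ is at most $25x_b$. The floored scores thus have ratio at least $1+2\gamma>e^\gamma$. At the reservoir, the scores are $\vartheta_c\Gamma_0$ with $\Gamma_0\ge4^{-2}\alpha_1=2^{-L-4}\ge\tau$, so the ratio is again at least $1+2\gamma$.

There are finitely many labelings. For small $\eta$, and then small $\zeta$, each is therefore realized with margin above $\gamma$ on the whole star. Sample each cell with $\kappa$ times its stationary probability, and the other nodes in proportion to $\pi$. This law obeys \eqref{eq:kappa}, equals $\pi$ if $\kappa=1$, and has mass at most $\epsilon$ outside the star when $\zeta$ is small. The first claim follows.

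\emph{No learner can find the labeling.} Choose the $y_j$ independently and uniformly. As $\zeta\to0$, the probability of each cell tends to $\kappa\omega/(Ln)$. By \eqref{eq:cells}, the sample misses a given cell with probability at least $1/2-o(1)$, and its label is then independent of everything the learner sees. The expected error is thus at least $\kappa\omega/5\ge w_0/200$ for small $\zeta$. Some fixed labeling attains at least this average.

\emph{A simple regular graph.} All weights are rational, so scale them to integers, and let $d$ be a common multiple of the degrees $d_i$. Replace node $i$ by a set $\mathcal V_i$ of $2dd_i$ vertices, each having $dW_{ij}/d_i\le d$ neighbors in $\mathcal V_j$. Such a simple graph exists: the edge count $2d^2W_{ij}$ between two sets is symmetric, and every set has even size greater than $d$. The graph is $d$-regular, and $\mathcal V_i$ contains a fraction $\pi_i$ of its vertices. A walk started uniformly on a seed set remains uniform within each $\mathcal V_i$, and projects to the weighted walk. Give every vertex the label of its set and an equal share of its sampling probability. All scores, and the argument above, are unchanged. \qed

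\subsection{Proof of Theorem \ref{thm:nomargin}}

We may assume that $m$ is large. Let $\chi_a$ indicate that pair $a$ is kept as a seed, and mark with a prime all quantities computed from the learner's seeds. Given the indicators, the weights, and the kept pairs, the held-out pairs are independent draws from $\mathcal D$. There are at least $qm/2$ of them, except with probability $e^{-qm/8}$. Since $\gamma qm=m^{1/5}$, Theorem \ref{thm:upper} with $\beta=1/m$ bounds the learner's expected error by
\[
\E\inf_{\bT}\err'_\gamma(\bT)+C|\Y|\Lambda\sqrt\kappa\,m^{-1/10}\log^4(2m\kappa|\Y|\Lambda).
\]
Given the full sample, the expectation of this infimum is at most the infimum of the expectations. Also $\gamma\sqrt m=\sqrt q=m^{-1/10}$. By a union bound over classes, it therefore suffices to prove that, for every fixed sample, $\bT$, pair $(i,y)$, and class $c\ne y$,
\begin{equation}\label{eq:goal}
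\Pr_{\xi,\chi}\big\{s_y>s_c,\ s_y\ge\tau,\ \tau+s'_y\le e^\gamma(\tau+s'_c)\big\}\le C(\gamma\sqrt m+\sqrt q)/\sigma,
\end{equation}
where all scores are evaluated at $i$.

For $b\in\{y,c\}$, write $s_b=\sum_{a:y_a=b}\xi_az_a$ with fixed $z_a\ge0$. Let $\nu^2$ be the sum of $z_a^2$ over both classes. If $\nu=0$, the event in \eqref{eq:goal} is empty, so assume $\nu>0$. By the Cauchy--Schwarz inequality, $s_y,s_c\le\sqrt m\,\nu$. Ball's theorem \cite{ball} states that every hyperplane section of a unit cube has volume at most $\sqrt2$. Hence $G:=s_y-s_c$ has a density bounded by $\sqrt2/(\sigma\nu)$.

Let $m'_b$ count the kept pairs of class $b$, and set
\[
Y_b:=\sum_{a:y_a=b}\chi_a(\xi_az_a-s_b/m_b).
\]
Given the weights, $Y_b$ has mean zero and variance at most $q\sum_{a:y_a=b}z_a^2$. If $m'_b\ge1$, then $s'_b-s_b=(m_b/m'_b)Y_b$. If $m_b=0$, then $s_b=s'_b=Y_b=0$. By Markov's inequality, $m'_b\ge m_b/2$ holds for both classes, except with probability $4q$. In that case
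\[
|s'_y-s'_c-G|\le2(|Y_y|+|Y_c|),\qquad s'_c\le2s_c\le2\sqrt m\,\nu .
\]
Suppose in addition that $s_y\ge\tau$, that $G>12\gamma\sqrt m\,\nu$, and that $|Y_y|+|Y_c|\le G/4$. Then $\tau+s'_c\le3\sqrt m\,\nu$, and
\[
s'_y-s'_c\ge G/2>2\gamma(\tau+s'_c)\ge(e^\gamma-1)(\tau+s'_c),
\]
so the event in \eqref{eq:goal} does not occur.

Two possibilities remain. The density bound gives $\Pr\{0<G\le12\gamma\sqrt m\,\nu\}\le17\gamma\sqrt m/\sigma$. Chebyshev's inequality given the weights, followed by the density bound, gives
\[
\Pr\{G>0,\ |Y_y|+|Y_c|>G/4\}\le\frac{\sqrt2}\sigma\int_0^\infty\min\Big\{1,\frac{32q}{x^2}\Big\}\,dx=\frac{16\sqrt q}\sigma .
\]
Adding these two probabilities and $4q$ proves \eqref{eq:goal}. \qed

\end{document}
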